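# Inapproximability of the optimal regularization in regularized HSS iteration methods for stabilized saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the best convergence factor of the stationary regularized Hermitian and skew-Hermitian splitting (RHSS) iteration is NP-hard to approximate within a constant. For every rational $r\in(0,1)$ there is an $\varepsilon>0$, independent of the problem size, for which it is NP-hard to distinguish two classes of stabilized saddle-point problems. In the first, some positive semidefinite regularization matrix yields the convergence factor $r$. In the second, all iteration parameters and all Hermitian regularization matrices yield a factor larger than $r+\varepsilon$. The hard problems have a diagonal leading block, and the condition numbers of all their blocks are bounded independently of the size. So is the number of steps after which the gap appears in the error norm. The constant $\varepsilon$ comes from a compactness argument and is not explicit.

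*Keywords:* stabilized saddle-point problem; Hermitian and skew-Hermitian splitting; regularization matrix; optimal convergence factor; hardness of approximation.

## 1. Introduction

We are concerned with linear systems of the stabilized saddle-point form

$$Ax\equiv\begin{pmatrix}B&E\\-E^*&C\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=b.\tag{1.1}$$

Here $B\in\mathbb C^{p\times p}$ is Hermitian positive definite, $C\in\mathbb C^{q\times q}$ is Hermitian positive semidefinite, and $\mathrm{null}(C)\cap\mathrm{null}(E)=\{0\}$. We write $\|\cdot\|$, $\kappa(\cdot)$ and $\rho(\cdot)$ for the Euclidean norm, the condition number and the spectral radius, and $\succeq$ for the semidefinite order.

The *Hermitian and skew-Hermitian splitting* (HSS) iteration of Bai *et al.* (2003) was applied to (1.1) by Benzi & Golub (2004). For $C=O$, Bai & Benzi (2017) added a Hermitian *regularization matrix* $Q$ and obtained the *regularized HSS* (RHSS) iteration. Bai (2018) extended it to $C\ne O$ and proved convergence for every iteration parameter $\alpha>0$, normalization parameter $\omega\ge0$ and $Q\succeq O$. The speed depends strongly on these choices. Bai (2018) proposes three formulas for $Q$, observes that optimal parameters are hard to find, and determines them by trial runs. Optimal scalar parameters are known for several preconditioned HSS methods (Bai *et al.*, 2004; Bai & Golub, 2007; Bai, 2009). It is therefore natural to seek a rule that produces an optimal, or almost optimal, triple $(\alpha,\omega,Q)$.

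In this paper we prove that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule comes arbitrarily close to the optimum on all problems. Fix $\kappa(B)>1$ so that the classical HSS factor

$$r=\frac{\sqrt{\kappa(B)}-1}{\sqrt{\kappa(B)}+1}\tag{1.2}$$

is rational. We show that it is NP-hard to tell whether RHSS can attain the factor $r$ or always stays above $r+\varepsilon$, where $\varepsilon>0$ does not depend on the dimension. An explicit choice of $Q$ attains $\sqrt r$. On our problems the optimal asymptotic iteration count can thus be matched within the factor $2$, but not within every factor larger than $1$.

Some related tuning problems are tractable. Diagonal scalings that minimize a condition number can be found by semidefinite programming (Giselsson & Boyd, 2017; Qu *et al.*, 2022). The closest hardness results concern static output feedback stabilization. This problem is NP-hard with bounds on the gain (Blondel & Tsitsiklis, 1997), and it was recently shown to be NP-hard without them (Löfberg, 2026; Ahmadi *et al.*, 2026; Barkai & Shames, 2026; Liu, 2026). Choosing $Q$ is a very special feedback problem: the gain is Hermitian, the plant has the structure (1.1), and every positive semidefinite gain is stabilizing. The cited theorems do not cover it. Moreover, a constant gap for data of bounded norm requires eigenvalue estimates for non-normal matrices that are uniform in the dimension. Constant-gap hardness is known for quadratic optimization over unitary matrices (Briët *et al.*, 2017), but we know of no such result for the parameters of an HSS-type iteration.

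The paper is arranged as follows. Section 2 describes the iteration and its optimal convergence factor. Section 3 establishes the spectral and combinatorial tools. Section 4 proves the lower bound, and Section 5 contains concluding remarks.

## 2. The RHSS iteration method

Put $P=\alpha I+Q+\omega C$. The RHSS iteration is induced by the splitting $A=M-N$ with

$$M=\frac12\begin{pmatrix}\alpha I+B&\frac1\alpha(\alpha I+B)E\\-E^*&P+C\end{pmatrix},\qquad N=\frac12\begin{pmatrix}\alpha I-B&-\frac1\alpha(\alpha I-B)E\\E^*&P-C\end{pmatrix}.$$

Its iteration matrix is $L=M^{-1}N$. Denote

$$T=(\alpha I+B)^{-1}(\alpha I-B),\qquad S=P+C+\tfrac1\alpha E^*E .$$

Block elimination shows that $M$ is nonsingular exactly when $S$ is, and that

$$\det L=\det T\,\det(S-2C)/\det S.\tag{2.1}$$

It also shows that a number $\lambda$ outside the spectrum of $T$ is an eigenvalue of $L$ exactly when

$$F(\lambda)=(\lambda-1)P+(\lambda+1)\Big[C+\tfrac1\alpha E^*(\lambda I-T)^{-1}(\lambda I+T)E\Big]\tag{2.2}$$

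is singular.

We call $(\alpha,\omega,Q)$ *admissible* if $\alpha>0$, $\omega$ is real, $Q$ is Hermitian and $S$ is nonsingular. We call it *standard* if also $\omega\ge0$ and $Q\succeq O$. Let $\rho_{\rm opt}(A)$ be the infimum of $\rho(L)$ over all admissible triples. The results of Section 4 hold equally for the infimum over standard triples.

The following elementary bound serves as a benchmark. It concerns choice (a) in Remark 3.3 of Bai (2018), with $\gamma=1/\alpha$.

**Proposition 2.1** If $\alpha=\sqrt{\lambda_{\min}(B)\lambda_{\max}(B)}$ and $P=C+\frac1\alpha E^*E$, then $\rho(L)\le\sqrt r$, with $r$ as in (1.2).

*Proof.* Let $(y,z)$ be an eigenvector of $L$ for an eigenvalue $\lambda\neq0$. Put $u=Ez/\alpha$ and $f=y+u$. The eigenvalue equations are

$$T(f-2u)=\lambda f,\qquad(1+\lambda)E^*f=2\lambda Pz,$$

so $f\ne0$. The matrix $\Gamma=EP^{-1}E^*/\alpha$ satisfies $O\preceq\Gamma\preceq I$, and $f-2u=(I-\Gamma-\lambda^{-1}\Gamma)f$. Since $\|T\|=r$, we obtain $|\lambda|\le r\max\{1,|\lambda|^{-1}\}$. □

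## 3. Spectral and combinatorial properties

### 3.1 Separation of eigenvalue clusters

For a diagonal matrix $D$ and one of its diagonal values $d$, let $R_d$ denote the principal submatrix of $R$ on the positions where $D$ equals $d$. The first lemma is a standard invariant-subspace estimate; see Stewart (1973).

**Lemma 3.1** Suppose that the distinct diagonal values of $D$ are at least $g$ apart and that $\|R\|\le g/8$. Then the spectrum of $D+R$ is the union over $d$ of the spectra of matrices $dI+R_d+\Delta_d$, where $\|\Delta_d\|\le2\|R\|^2/g$.

*Proof.* Write $D-dI=\mathrm{diag}(O,D_2)$ and partition $R$ accordingly. The map

$$\Xi\mapsto D_2^{-1}(\Xi R_{11}+\Xi R_{12}\Xi-R_{22}\Xi-R_{21})$$

sends the ball $\|\Xi\|\le2\|R\|/g$ into itself, so it has a fixed point. The graph of this $\Xi$ is invariant under $D+R$, which acts on it as $dI+R_{11}+R_{12}\Xi$. The spectra obtained for different $d$ are disjoint. Counting dimensions shows that they exhaust the spectrum. □

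We shall be able to bound an unknown regularization matrix at the relevant scale only in the trace norm. We therefore also need an averaged form of Lemma 3.1.

In the rest of this subsection all matrices depend on an index $k\to\infty$ and have $O(m)$ rows and columns, where $m=m_k$ is a reference dimension. Put

$$\tau(R)=\tfrac1m\operatorname{tr}R,\qquad|R|=(R^*R)^{1/2},\qquad\|R\|_\gamma=\tau(|R|^\gamma)^{1/\gamma}.$$

For $\psi(x)=x^\gamma$ with $0<\gamma\le1$, and for $\psi(x)=\log(1+cx)$ with $c>0$, the inequalities of Weyl and Rotfel'd state that

$$\sum_j\psi(|\lambda_j(R)|)\le\operatorname{tr}\psi(|R|),\qquad\operatorname{tr}\psi(|R+R'|)\le\operatorname{tr}\psi(|R|)+\operatorname{tr}\psi(|R'|).\tag{3.1}$$

Hölder's inequality gives $\|RR'\|_{\gamma/2}\le\|R\|_\gamma\|R'\|_\gamma$ for every $\gamma>0$. See Bhatia (1997) for these facts.

We write $R=O_*(a)$ if $\|R\|_\gamma=O(a)$ for some fixed $\gamma>0$, and define $o_*$ likewise. Since $\gamma$ may always be decreased, these symbols obey the usual rules for sums and products. A plain $O(\cdot)$ applied to a matrix refers to $\|\cdot\|$. We call a sequence $R$

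- *almost stable* if, for each $\eta>0$, only $o(m)$ of its eigenvalues have real part above $\eta$;
- *weakly stable* if $\mathrm{diag}(R,O)+o_*(1)$ is almost stable for some zero block, possibly empty, and some choice of the $o_*(1)$ term;
- *uniformly integrable* if, for each $\eta>0$, there is a constant $c$ such that $R$ is eventually within $\|\cdot\|_1$-distance $\eta$ of a matrix of norm at most $c$.

Weak stability is preserved by $o_*(1)$ perturbations and by similarity transformations of bounded condition number.

**Lemma 3.2** Let $D$ be diagonal with entries in a fixed finite set $\mathcal S\subset\mathbb C$, and let $d\in\mathcal S$ satisfy $\operatorname{Re}d=0$. Let $R=O_*(a)$, where $a\ge1$, $\Omega>0$ and $a^2/\Omega\to0$. If $\Omega D+R$ is weakly stable, then so is $R_d$.

*Proof.* After padding with zeros, adding $0$ to $\mathcal S$ and changing $R$ by $o_*(1)$, we may assume that $\Omega D+R$ is almost stable. Choose a polynomial $f$ that vanishes on $\mathcal S$, with $f'(d)=1$ and $f'=0$ on $\mathcal S\setminus\{d\}$. In $f(D+R/\Omega)$, the term linear in $R$ multiplies the blocks of $R/\Omega$ by the divided differences of $f$ on $\mathcal S$. Hence, up to a permutation,

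$$\Omega f(D+R/\Omega)=\mathrm{diag}(R_d,O)+O_*(a^2/\Omega).\tag{3.2}$$

Choose $a'$ with $a'/a\to\infty$ and $a'^2/\Omega\to0$. We have $\prod_{s\in\mathcal S}(D+R/\Omega-sI)=O_*(a/\Omega)$. By Weyl's inequality, all but $o(m)$ eigenvalues $\lambda$ of $D+R/\Omega$ therefore lie within $O(a'/\Omega)$ of $\mathcal S$. For these eigenvalues, $\Omega f(\lambda)$ is either $\Omega(\lambda-d)+o(1)$ or $o(1)$. Thus the left-hand side of (3.2) is almost stable. □

The next lemma converts weak stability into information about traces. Its subharmonic-function technique goes back to Brown (1986) and Kalton (1998). Part (ii) is related to the results of Golinskii & Serra-Capizzano (2007) on perturbed Hermitian sequences.

**Lemma 3.3** Let $R$ be weakly stable and uniformly integrable.

(i) We have $\limsup\operatorname{Re}\tau(R)\le0$.

(ii) If $\operatorname{Re}\tau(R)\to0$ and $R=cH$, where $H$ is Hermitian and $c$ is a constant with $\operatorname{Re}c>0$, then $\|H\|_1\to0$.

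(iii) If $\operatorname{Re}\tau(R)\to0$ and $\|R\|=O(1)$, then $\operatorname{Im}\tau(R^2)\to0$.

*Proof.* We pad $R$ with zeros and pass to subsequences freely. Let $\tilde R=R+o_*(1)$ be almost stable, and let $\nu_k$ give mass $1/m$ to each of its eigenvalues. By (3.1), $\int|z|^\gamma d\nu_k=O(1)$ for some $\gamma\in(0,1]$. We may thus assume that $\nu_k$ converges weakly to a finite measure $\nu$ and that $\tau(R)\to\beta$. The measure $\nu$ is supported in $\operatorname{Re}z\le0$.

For each $c>0$, the inequalities (3.1) give

$$\int c^{-1}\log(1+c|z|)\,d\nu\le\liminf\|R\|_1 .$$

Letting $c\to0$ shows that $\int|z|\,d\nu<\infty$. The function $u(w)=\int\log|1-wz|\,d\nu(z)$ is subharmonic, and its mean over each circle centred at $0$ is non-negative. We claim that

$$u(w)\le\liminf\tau\big(\log(\sigma I+|I-wR|)\big)\qquad(w\in\mathbb C,\ \sigma>0).\tag{3.3}$$

Indeed, Rotfel'd's inequality gives, for every $w'$,

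$$\int\log|1-w'z|\,d\nu_k\le\tau\big(\log(\sigma I+|I-wR|)\big)+\tau\big(\log(I+|wR-w'\tilde R|/\sigma)\big).$$

For $w'$ near $w$ and $\gamma$ small enough, the last term is $O(|w-w'|^\gamma)+o(1)$. Average over $w'$ in a small disc about $w$. The average of $\log|1-w'z|$ is continuous in $z$ and is $O(\log(2+|z|))$. The averaged left-hand side therefore converges to the average of $u$, which is at least $u(w)$. Shrinking the disc proves (3.3).

Next we identify $\beta$. Split $R$ into a bounded part and a part with small $\|\cdot\|_1$. Using $\log x\le x-1$, the triangle inequality for $\|\cdot\|_1$ and $|K|\preceq\frac12(I+K^*K)$, we deduce from (3.3) that

$$u(w)\le-\operatorname{Re}(w\beta)+o(|w|)\qquad(w\to0).$$

The same bound holds with $\beta'=\int z\,d\nu$ in place of $\beta$, because $\log|1-x|\le-\operatorname{Re}x+\min\{|x|^2/2,\,2|x|\}$. The minimum of the two linear functions has mean $-\varrho|\beta-\beta'|/\pi$ on the circle $|w|=\varrho$. Since the mean of $u$ is non-negative,

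$$\lim\tau(R)=\int z\,d\nu.\tag{3.4}$$

This proves (i).

In case (iii), equation (3.4) shows that $\nu$ is supported on the imaginary axis. The derivation of (3.4) did not use stability, so it also applies to $\tilde R^2=R^2+o_*(1)$. Hence $\tau(R^2)\to\int z^2d\nu$, which is real.

In case (ii), divide $R$ and $\tilde R$ by $c$ and keep the notation $\nu,u$. Now $\nu$ is supported in $\operatorname{Re}(cz)\le0$. Let $\nu_H$ be a weak limit of the eigenvalue measures of $H$. It has a finite first moment. Letting $\sigma\to0$ in (3.3) gives

$$u(w)\le u_H(w):=\int\log|1-wx|\,d\nu_H(x).$$

The difference $u_H-u$ is non-negative and superharmonic in the open upper and lower half-planes. Its mean over $|w|=\varrho$ is at most $\int\log_+(\varrho|x|)\,d\nu_H=o(\varrho)$.

If the difference did not vanish identically in one of these half-planes, comparison with a Green function would bound it below near $0$ by a positive multiple of $|\operatorname{Im}w|$. This contradicts the estimate of its mean. So $u=u_H$ almost everywhere, and taking Laplacians gives $\nu=\nu_H$ away from $0$. Thus $\nu_H$ has no mass on $(0,\infty)$. By uniform integrability, the positive part $H_+$ satisfies $\tau(H_+)\to0$. Finally, $\|H\|_1=2\tau(H_+)-\tau(H)\to0$. □

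### 3.2 A system of boundedly many matrix equations

Lemma 3.2 allows only a bounded number of clusters. We therefore encode satisfiability in a bounded number of matrix equations, using two published results.

**(F1)** For some $c>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $c$ of the clauses. This remains true when each variable occurs in exactly five clauses (Arora *et al.*, 1998; Feige, 1998). We call formulas of the second kind *far from satisfiable*.

**(F2)** The group $SL_3(\mathbb Z)$ has Kazhdan's property (T); see Bekka *et al.* (2008). In any unitary representation, the distance from a vector $\xi$ to the invariant vectors is thus at most an absolute constant times $\max_g\|g\xi-\xi\|$. Here $g$ ranges over the six elementary generators $I+e_ie_j^T$, $i\neq j$.

Our use of (F2) follows the familiar construction of quantum expanders from groups; see Harrow (2008).

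**Lemma 3.4** From a formula as in (F1) one can compute in polynomial time an integer $m$ and a system

$$J_l^TUK_l=H_l,\qquad l=1,\dots,\ell,\qquad U\in\mathbb C^{3m\times3m}.\tag{3.5}$$

The coefficients are integer matrices with at most $m$ columns. Their norms and the number $\ell$ are bounded by an absolute constant. If the formula is satisfiable, (3.5) has a real orthogonal solution. If it is far from satisfiable, every $U$ with $\|U\|\le1$ satisfies

$$\operatorname{def}(U):=\tau(I-U^*U)+\sum_l\|J_l^TUK_l-H_l\|_2\ge c_0,$$

where $c_0>0$ is absolute.

*Proof.* We first pass to one-in-three satisfiability in the standard way. Replace each clause $x\vee y\vee z$ by the conditions that exactly one literal is true in each of $(\neg x,a,b)$, $(b,y,c)$ and $(c,e,\neg z)$, where $a,b,c,e$ are new variables. These conditions can be met exactly when the clause holds. We obtain equations

$$\sigma_1s_{i_1}+\sigma_2s_{i_2}+\sigma_3s_{i_3}=-1,\qquad\sigma_j=\pm1,\tag{3.6}$$

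in unknown signs $s_1,\dots,s_v$. Each unknown occurs between one and five times. Either all equations can be satisfied, or every assignment violates a fixed fraction of them. By greedy colouring, split the equations into at most $13$ groups so that no two equations in a group share an unknown.

Choose a prime $p_0\ge v$ with $p_0=O(v)$ that exceeds a large absolute constant. Put $d=p_0^2+p_0+1$ and $m=vd$. The group $SL_3(\mathbb Z)$ acts doubly transitively on the $d$ points of the projective plane over $\mathbb F_{p_0}$. Let $g_1,\dots,g_6$ be the permutation matrices of its generators.

Take $v$ rows of a Sylvester–Hadamard matrix whose order lies in $(d/2,d]$, and pad them with ones to length $d$. Any two of them differ in at least $d/4$ places. Let $\Theta$ be the $m\times m$ diagonal matrix that lists these rows consecutively.

Partition $U$ into blocks $U_{ij}$ of order $m$, and impose $U_{ij}=O$ for $i\ne j$. Given these six equations, any equation $\sum_jJ_{(j)}^TU_{jj}K_{(j)}=H$ takes the form (3.5) on stacking the $J_{(j)}$ and the $K_{(j)}$. In this way we impose

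$$U_{11}=U_{33},\qquad U_{11}=g^TU_{22}\,g\quad\text{for }g\in\{I,\ \Theta,\ I_v\otimes g_1,\dots,I_v\otimes g_6\}.$$

For each group of equations (3.6) we also impose

$$\sum_{j=1}^3(S_j\otimes I_d)^TU_{jj}(S_j'\otimes I_d)=-I.$$

Here $S_j$ and $S_j'$ have one column for each equation of the group, equal to $e_{i_j}$ and $\sigma_je_{i_j}$, respectively. A solution $s$ of (3.6) gives the orthogonal solution $U=I_3\otimes\mathrm{diag}(s)\otimes I_d$.

Conversely, let $\|U\|\le1$ and $\eta=\operatorname{def}(U)+d^{-1/2}\le1$. All distances below are measured in $\|\cdot\|_2$. The three diagonal blocks are within $O(\eta)$ of each other, and $\|U_{11}\|_2^2\ge1-O(\eta)$. By (F2), $U_{11}$ is within $O(\eta)$ of its average under conjugation by the finite group generated by the $I_v\otimes g_j$.

By double transitivity, this average equals $U_0\otimes(I-\Pi_1)+U_1\otimes\Pi_1$. Here $\Pi_1$ projects onto the constant vectors, and $\|U_0\|,\|U_1\|\le1$. The average is therefore within $2d^{-1/2}$ of $U_0\otimes I$. The choice of $\Theta$ now gives

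$$\frac1v\sum_{i\ne j}|(U_0)_{ij}|^2\le\|\Theta(U_0\otimes I)\Theta-U_0\otimes I\|_2^2=O(\eta^2).$$

The diagonal entries of $U_0$ have modulus at most $1$ and mean square modulus $1-O(\eta)$. Hence each $U_{jj}$ is within $O(\eta^{1/2})$ of $\mathrm{diag}(\hat s)\otimes I$ for some complex numbers $\hat s_i$ of modulus one.

For an equation (3.6), put $t_j=\sigma_j\hat s_{i_j}$ and $\xi=1+t_1+t_2+t_3$. The mean of $|\xi|^2$ over all equations is $O(\eta)$. Since

$$(1+t_1)(1+t_2)(1+t_3)=\xi+t_1t_2t_3\bar\xi,$$

one $t_j$ is within $O(|\xi|^{1/3})$ of $-1$. The sum of the other two is then $O(|\xi|^{1/3})$.

As in Goemans & Williamson (1995), draw a random line through $0$. Set $s_i=1$ if $\hat s_i$ lies on the same side as $1$, and $s_i=-1$ otherwise. The equation fails with probability $O(|\xi|^{1/3})$, so some assignment violates only a fraction $O(\eta^{1/6})$ of the equations. For a formula that is far from satisfiable, $\eta$ is thus bounded below by a positive absolute constant. As $d$ is large, so is $\operatorname{def}(U)$. □

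## 4. Complexity of the optimal regularization

**Theorem 4.1** Let $r\in(0,1)$ be rational and let $\eta>0$. Consider matrices $A$ of the form (1.1) with rational entries and $p=2q+2$. Assume that $B$ is diagonal and satisfies (1.2), and that $C$ and $E^TE$ are positive definite with condition numbers at most $1+\eta$. Then there is an $\varepsilon=\varepsilon(r,\eta)>0$ for which it is NP-hard to distinguish the following two cases.

(i) Some real standard triple gives $\rho(L)=r$ and $\|L^j\|\le\varepsilon^{-1}r^j$ for all $j\ge0$.

(ii) Every admissible triple gives $\rho(L)>r+\varepsilon$.

*Proof.* We start from the system (3.5). Let $k$ be a large integer, and put $\delta=k^{-4}$ and $\varepsilon=k^{-6}$. Constants in $O(\cdot)$ depend only on $r$. We show that the construction works for all $k$ above a threshold that does not depend on the formula.

*Step 1: a model matrix.* For $1\le l\le\ell$ define

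$$V_l=\begin{pmatrix}J_l&O\\O&K_l\end{pmatrix},\qquad G_l=\begin{pmatrix}J_l^TJ_l&H_l\\H_l^T&K_l^TK_l\end{pmatrix}.$$

With blocks of order $3m$, define also

$$V_{\ell+1}=\binom IO,\qquad V_{\ell+2}=\binom OI,\qquad G_{\ell+1}=G_{\ell+2}=I,$$

$$V_0=I_{6m},\qquad G_0=\mathrm{diag}\big((1-\mathrm i)I,(1+\mathrm i)I\big),\qquad Y(U)=\begin{pmatrix}I&U\\U^*&I\end{pmatrix}.$$

The equations $V_l^TY(U)V_l=G_l$ for $l\ge1$ are equivalent to (3.5). Moreover,

$$\operatorname{tr}\big(Y(U)-G_0\big)=0,\qquad\big(Y(U)-G_0\big)^2=\mathrm{diag}(UU^*-I,\ U^*U-I).\tag{4.1}$$

Put $V=[V_0,\dots,V_{\ell+2}]$ and $G=\mathrm{diag}(G_0,\dots,G_{\ell+2})$. Let $\Pi$ be the orthogonal projector onto the range of $V^T$. Let $q$ be twice the order of $G$, so that $m\le q=O(m)$. Set

$$\mu_1=1+\mathrm i,\qquad\mu_2=r(\mathrm i-1),\qquad\mu=\mu_1+\mu_2,$$

and choose $a,b\in\mathbb C$ with $a^2=\mu_1/\mu$ and $b^2=\mu_2/\mu$. Define

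$$W=I_2\otimes(I-\Pi)+\begin{pmatrix}a&b\\-b&a\end{pmatrix}\otimes\Pi,\qquad\Lambda=-\mathrm{diag}(\mu_1G,\mu_2G).$$

Then $W^TW=I$ and $\|W\|=O(1)$. The matrix $\Lambda$ has $2\ell+6$ diagonal blocks $-\mu_jG_l$. Let $D$ be the diagonal matrix with the values $1,2,\dots,2\ell+6$ on these blocks, and put

$$Z=W(\mathrm ikD+\Lambda)W^T-k^{-1/4}I.$$

The matrix $Z$ is complex symmetric, $\|Z\|=O(k)$ and $\operatorname{Re}\operatorname{tr}Z=O(q)$. For Hermitian $X$,

$$W^T(Z+\mu X)W=\mathrm ikD-k^{-1/4}I+\Gamma(X),\qquad\Gamma(X):=\Lambda+\mu W^TXW.\tag{4.2}$$

We need two properties of $\Gamma$. First, if $X=\mathrm{diag}(V^TYV,O)$, the diagonal blocks of $\Gamma(X)$ are

$$\mu_j\,(V_l^TYV_l-G_l),\qquad j=1,2,\quad0\le l\le\ell+2.\tag{4.3}$$

Second, let $\Upsilon=\mathrm{diag}(rI,I)$ and $\hat\Pi=\mathrm{diag}(\Pi,O)$. The number $\mu ab$ is purely imaginary, because $(\mu ab)^2=\mu_1\mu_2=-2r$. Also $\operatorname{Re}(r\mu_1+\mu_2)=0$. The real part of the complex symmetric matrix $\mu W\Upsilon W^T$ is therefore

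$$(1-r)\,\mathrm{diag}(r,1)\otimes(I-\Pi)+\mathrm{diag}(0,1-r^2)\otimes\Pi .$$

As $\operatorname{tr}G$ is real, we have $\operatorname{Re}\operatorname{tr}(\Upsilon\Lambda)=0$. It follows that

$$\operatorname{Re}\tau\big(\Upsilon\,\Gamma(X)\big)\ge r(1-r)\,\tau\big((I-\hat\Pi)X\big)\ge0\qquad\text{for all }X\succeq O.\tag{4.4}$$

*Step 2: the saddle-point matrix.* Put $t=r(1+r)/2$, so that $r^{3/2}<t<r$. We take

$$B=\mathrm{diag}\Big(\tfrac{1-t}{1+t}I_q,\ \tfrac{1+t}{1-t}I_q,\ \tfrac{1-r}{1+r},\ \tfrac{1+r}{1-r}\Big),\qquad E=\begin{pmatrix}E_1\\E_2\\O\end{pmatrix},$$

where $E_1$ and $E_2$ are real symmetric of order $q$. Then (1.2) holds.

The last two coordinates of $y$ decouple. They contribute two eigenvalues of $L$, which have positive derivatives with respect to $\alpha$ and equal $r$ and $-r$ at $\alpha=1$. In particular, $\rho(L)\ge r$ for every admissible triple. Let $L'$ be the remaining part of $L$, of order $3q$.

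To choose $E_1,E_2$ and $C$, consider first the scalar case $q=1$, $\alpha=1$, with $(E_1,E_2,C,P)=(x_1,x_2,x_3,x_4)$. By (2.2), the characteristic polynomial of $L'$ is proportional to

$$\phi(\lambda)=(\lambda+1)\big[(\lambda+t)^2x_1^2+(\lambda-t)^2x_2^2\big]+(\lambda^2-t^2)\big[(\lambda+1)x_3+(\lambda-1)x_4\big].$$

If $\beta$ is the coefficient of $\lambda^3$, then

$$x_1^2=\frac{\phi(t)}{4t^2(1+t)},\quad x_2^2=\frac{\phi(-t)}{4t^2(1-t)},\quad x_3=\frac\beta2-\frac{\phi(0)}{2t^2},\quad x_4=\frac{-\phi(-1)}{2(1-t^2)}.\tag{4.5}$$

So $(x_1^2,x_2^2,x_3,x_4)\mapsto\phi$ is a linear bijection onto the real polynomials of degree at most three. Let $\lambda_0=-\mathrm ir$. For small complex $\zeta$ take

$$\phi(\lambda)=\beta\,(\lambda+r)\big(\lambda-\lambda_0(1+\zeta)\big)\big(\lambda-\bar\lambda_0(1+\bar\zeta)\big),$$

with $\beta>0$ fixed so that $x_4=2$ at $\zeta=0$. All four quantities in (4.5) are positive, because $r^3<t^2<r^2$. They define a positive vector

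$$x(\zeta)=x^0+x'\operatorname{Re}\zeta+x''\operatorname{Im}\zeta+O(|\zeta|^2).$$

At $x^0$, implicit differentiation with respect to $x_4$ shows that the roots $\lambda_0$ and $-r$ have the derivatives

$$\frac{r^2+t^2}{4\beta r^3}\,\lambda_0\mu\qquad\text{and}\qquad\frac{(r^2-t^2)(1+r)}{2\beta r^2},\tag{4.6}$$

respectively. Put $c_1=4\beta r^3/(r^2+t^2)$.

Now define $E_1,E_2,C,P_0$, in this order, as the real symmetric matrices

$$x_j^0I+\delta\,(x_j'\operatorname{Re}Z+x_j''\operatorname{Im}Z),\qquad j=1,2,3,4.$$

Round the entries of $E_1,E_2,C$ symmetrically to multiples of $\varepsilon/q$. This changes each matrix by at most $\varepsilon$ in norm. For fixed $k$ the matrix $A$ is computable in polynomial time, since $\Pi$ is rational and the scalar constants are algebraic. Both $C$ and $E^TE$ are within $O(k^{-3})$ of fixed positive multiples of $I$. They have the required condition numbers when $k$ is large.

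*Step 3: expansion of the iteration matrix.* Suppose that

$$\alpha=1+O(\varepsilon),\qquad P=P_0+c_1\delta X+O(\varepsilon),\qquad X\succeq O,\quad\|\delta X\|=O(1).\tag{4.7}$$

Then $\|S^{-1}\|=O(1)$, and hence $\|M^{-1}\|=O(1)$. Omit the two decoupled coordinates. Let $M_0,N_0,L_0$ correspond to $\alpha=1$ and the blocks $x_j^0I$, and put $\Xi=(N-N_0)-(M-M_0)L_0$. Then

$$L'-L_0=M_0^{-1}\Xi-M^{-1}(M-M_0)M_0^{-1}\Xi .$$

Up to $O(\varepsilon)$, the first term on the right is linear in the perturbations of $E_1,E_2,C,P$, with the same coefficients as in the scalar case. The second term contains two perturbation factors.

Diagonalize $L_0$ by a fixed $3\times3$ transformation. By the definition of $x(\zeta)$ and by (4.6), $L'$ becomes

$$\mathrm{diag}(\lambda_0I,\bar\lambda_0I,-rI)+\delta R,\qquad R=O(k),\tag{4.8}$$

where, for a constant $c_2>0$, the diagonal blocks of $R$ are

$$\lambda_0(Z+\mu X)+O(k^{-2}),\qquad\bar\lambda_0(\bar Z+\bar\mu X)+O(k^{-2}),\qquad c_2X+O(k^{-2}).\tag{4.9}$$

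These estimates hold as written if $\|X\|=O(1)$. If only $\|X\|_1=O(1)$, they hold with $O_*$ in place of $O$.

*Step 4: satisfiable formulas.* Let $U$ be a real orthogonal solution of (3.5). Take

$$X_0=\mathrm{diag}\big(V^TY(U)V,O\big),\qquad X=X_0+k^{-1}I,$$

$$\alpha=1,\qquad\omega=0,\qquad Q=P_0+c_1\delta X-I.$$

Then $Q=I+O(k^{-3})$, so the triple is standard. By (4.1) and (4.3), every diagonal block of $\Gamma(X_0)$ is bounded and has square zero. After an $O(k^{-1})$ perturbation such a block has eigenvalues $O(k^{-1/2})$. Lemma 3.1, applied to (4.2), shows that every eigenvalue $z$ of a matrix $Z+\mu X+O(k^{-2})$ satisfies

$$\operatorname{Re}z\le-k^{-1/4}+O(k^{-1/2}),\qquad|z|=O(k).$$

Thus $|1+\delta z|<1$ for large $k$.

Let $\|\Delta\|\le\varepsilon$. Then (4.8) and (4.9) also hold for $L'+\Delta$, and we apply Lemma 3.1 to this matrix. The eigenvalues near $\lambda_0$ have modulus less than $r$ by the preceding estimate. So do those near $\bar\lambda_0$, since $X$ is real. The remaining ones are eigenvalues of $-rI+c_2\delta X+O(k^{-6})$. They too have modulus less than $r$, because $k^{-5}I\preceq\delta X\preceq O(k^{-4})I$.

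Hence $\rho(L'+\Delta)<r$ for every such $\Delta$. It follows that $\|(\lambda I-L')^{-1}\|\le\varepsilon^{-1}$ on $|\lambda|=r$, and Cauchy's formula gives $\|L'^j\|\le\varepsilon^{-1}r^{j+1}$. Adding the two decoupled coordinates yields (i).

*Step 5: localization of a good triple.* Let an arbitrary admissible triple satisfy $\rho(L)\le r+\varepsilon$. The decoupled eigenvalues force $\alpha=1+O(\varepsilon)$.

For real $\lambda$ with $|\lambda|>r+\varepsilon$, the Hermitian matrix $F(\lambda)$ in (2.2) is nonsingular. Since $F(1)\succ O$, it is positive definite on $(r+\varepsilon,\infty)$. Now $F(\lambda)/\lambda\to S$ as $|\lambda|\to\infty$, and $S$ is nonsingular. Therefore $S\succ O$, and $F(\lambda)\prec O$ on $(-\infty,-r-\varepsilon)$.

Evaluating $F$ at $(1+r)/2$ gives $P\preceq O(1)I$. Letting $\lambda\uparrow-r-\varepsilon$ gives

$$P\succeq\frac{1-r}{1+r}\Big[C+\frac{r-t}{r+t}E_1^2+\frac{r+t}{r-t}E_2^2\Big]-O(\varepsilon)I.$$

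In the scalar case the first term on the right equals $x_4(\zeta)$, because $\phi(-r)=0$. Comparing constant and linear terms shows that in the matrix case it equals $P_0+O(\varepsilon)$. So (4.7) holds for some $X$.

We next bound $\tau(X)$. Replace $X$ in (4.7) by $sX$ for $0\le s\le1$, keeping everything else fixed, and let $\varphi(s)=q^{-1}\log|\det L'|$. By (4.8) and (4.9),

$$\varphi(0)=3\log r+2\delta\operatorname{Re}\operatorname{tr}Z/q+O(\varepsilon)=3\log r+O(\delta).$$

By assumption, $\varphi(1)\le3\log(r+\varepsilon)$. Along this path $S$ is bounded and $S-2C\succeq(\beta r^3/t^2-O(k^{-3}))I$. Hence (2.1) gives

$$q\,\varphi'(s)=c_1\delta\operatorname{tr}\big(X[(S-2C)^{-1}-S^{-1}]\big)\ge2c_1\delta\operatorname{tr}(XS^{-1}CS^{-1})\ge c_3\delta\operatorname{tr}X$$

for a constant $c_3>0$. We conclude that $\|X\|_1=\tau(X)=O(1)$.

*Step 6: formulas that are far from satisfiable.* Suppose that, for infinitely many $k$, some such formula and some admissible triple give $\rho(L)\le r+\varepsilon$. We derive a contradiction along this sequence.

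Every eigenvalue of $\delta^{-1}(L'/\lambda_0-I)$ has real part at most $\varepsilon/(r\delta)$, which tends to $0$. Apply Lemma 3.2 to this matrix in the form (4.8), with $\Omega=k^4$, $a=k$ and $d=0$. By (4.9), $Z+\mu X$ is weakly stable. Apply the lemma again to (4.2), with $\Omega=k$ and $a=1$. It shows that every diagonal block of $\Gamma(X)$ is weakly stable.

Pass to a subsequence on which the eigenvalue measures of $X$ converge weakly. The limit $\nu_X$ has a finite first moment. Let $X'$ be obtained from $X$ by truncating its eigenvalues at a level $b_k\to\infty$. If $b_k$ grows slowly enough, then $\tau(X')\to\int x\,d\nu_X$, and so $X'$ is uniformly integrable. Also,

$$\tau(|X-X'|^{1/2})\le\tau(X)\,b_k^{-1/2}\to0.$$

The diagonal blocks of $\Gamma(X')$ are therefore weakly stable and uniformly integrable.

By Lemma 3.3(i), the real part of the normalized trace of each block has non-positive limit superior. By (4.4), a combination of these real parts with weights $r$ and $1$ is non-negative. So each of them tends to $0$, and $\tau((I-\hat\Pi)X')\to0$. The Cauchy–Schwarz inequality then gives $\|X'-\hat\Pi X'\hat\Pi\|_1\to0$.

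Since $V_0=I$, we have $\hat\Pi X'\hat\Pi=\mathrm{diag}(V^TYV,O)$, where $Y\succeq O$ is the leading block of order $6m$. By (4.3), each sequence $\mu_1(V_l^TYV_l-G_l)$ is weakly stable and uniformly integrable, and the real part of its normalized trace tends to $0$. Lemma 3.3(ii) yields

$$\|V_l^TYV_l-G_l\|_1\to0,\qquad1\le l\le\ell+2.$$

The last two of these relations say that $Y_{11}$ and $Y_{22}$ tend to $I$ in $\|\cdot\|_1$. As $Y\succeq O$, we can write $Y_{12}=Y_{11}^{1/2}UY_{22}^{1/2}$ with $\|U\|\le1$. From $\|Y_{jj}^{1/2}-I\|_2^2\le\|Y_{jj}-I\|_1$ we obtain $\|Y-Y(U)\|_1\to0$. Hence the residuals $J_l^TUK_l-H_l$ tend to $0$ in $\|\cdot\|_1$. Being bounded, they also tend to $0$ in $\|\cdot\|_2$.

Finally, $\mu_1(Y(U)-G_0)$ is bounded and weakly stable, and its trace is zero. By (4.1) and $\mu_1^2=2\mathrm i$, its square has normalized trace $-4\mathrm i\,\tau(I-U^*U)$. Lemma 3.3(iii) gives $\tau(I-U^*U)\to0$. Thus $\operatorname{def}(U)\to0$, contradicting Lemma 3.4.

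Consequently, for all sufficiently large $k$, every formula that is far from satisfiable leads to (ii). Fixing one such $k$ and applying (F1) completes the proof. □

**Corollary 4.2** Assume $\mathrm P\ne\mathrm{NP}$. For the class of matrices in Theorem 4.1 the following statements hold.

(a) No polynomial-time algorithm computes $\rho_{\rm opt}(A)$ with error at most $\varepsilon/3$.

(b) No polynomial-time algorithm always returns an admissible triple with $\rho(L)\le\rho_{\rm opt}(A)+\varepsilon/2$.

(c) For every constant $K>1$ there is a fixed number of steps $j$ such that the infimum of $\|L^j\|$ over admissible triples cannot be approximated within the factor $K$ in polynomial time.

*Proof.* Part (a) is immediate. For (b), the spectral radius belonging to the returned triple can be approximated in polynomial time from the characteristic polynomial, and this would separate the two cases. For (c), the infimum is at most $\varepsilon^{-1}r^j$ in case (i) and at least $(r+\varepsilon)^j$ in case (ii). Choose $j$ with $\varepsilon(1+\varepsilon/r)^j>K^2$. □

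**Remark 4.3** The matrices constructed above satisfy $r\le\rho_{\rm opt}(A)\le\sqrt r$. The asymptotic number of steps per digit is proportional to $1/|\log\rho(L)|$. On these matrices, Proposition 2.1 is therefore within the factor $2$ of the optimal count. By Corollary 4.2(b), some factor larger than $1$ cannot be guaranteed in polynomial time unless $\mathrm P=\mathrm{NP}$.

**Remark 4.4** The hardness comes from the matrix parameter. The families (a)–(c) of Bai (2018) depend on only two real parameters. The assertion that one of their members achieves a given rational convergence factor involves a fixed number of real variables, so it is decidable in polynomial time (Renegar, 1992).

## 5. Concluding remarks

Every positive semidefinite regularization matrix makes the RHSS iteration converge. Nevertheless, finding one whose convergence factor is within a fixed constant of the best is NP-hard. This holds for each fixed $\kappa(B)>1$ with rational square root, even when $C$ and $E^*E$ are almost multiples of the identity. Allowing complex or indefinite Hermitian regularization matrices does not remove the obstruction.

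The theorem is a worst-case statement about the stationary iteration. It does not address RHSS-preconditioned Krylov subspace methods or particular discretizations, and the blocks $E$ and $C$ in the construction need not be sparse. We have not determined the best approximation factor achievable in polynomial time. On our problems, if $\mathrm P\ne\mathrm{NP}$, it exceeds $1$ and is at most $2$.

## References

Ahmadi, A. A., Chaudhry, A., Narang, I. & Tang, Y. (2026) Complexity of output feedback stabilization. arXiv:2609.20636.

Arora, S., Lund, C., Motwani, R., Sudan, M. & Szegedy, M. (1998) Proof verification and the hardness of approximation problems. *J. ACM*, **45**, 501–555.

Bai, Z.-Z. (2009) Optimal parameters in the HSS-like methods for saddle-point problems. *Numer. Linear Algebra Appl.*, **16**, 447–479.

Bai, Z.-Z. (2018) Regularized HSS iteration methods for stabilized saddle-point problems. *IMA J. Numer. Anal.*, doi:10.1093/imanum/dry046.

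Bai, Z.-Z. & Benzi, M. (2017) Regularized HSS iteration methods for saddle-point linear systems. *BIT Numer. Math.*, **57**, 287–311.

Bai, Z.-Z. & Golub, G. H. (2007) Accelerated Hermitian and skew-Hermitian splitting iteration methods for saddle-point problems. *IMA J. Numer. Anal.*, **27**, 1–23.

Bai, Z.-Z., Golub, G. H. & Ng, M. K. (2003) Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM J. Matrix Anal. Appl.*, **24**, 603–626.

Bai, Z.-Z., Golub, G. H. & Pan, J.-Y. (2004) Preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite linear systems. *Numer. Math.*, **98**, 1–32.

Barkai, G. & Shames, I. (2026) On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728.

Bekka, B., de la Harpe, P. & Valette, A. (2008) *Kazhdan's Property (T)*. Cambridge: Cambridge University Press.

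Benzi, M. & Golub, G. H. (2004) A preconditioner for generalized saddle point problems. *SIAM J. Matrix Anal. Appl.*, **26**, 20–41.

Bhatia, R. (1997) *Matrix Analysis*. New York: Springer.

Blondel, V. & Tsitsiklis, J. N. (1997) NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, **35**, 2118–2127.

Briët, J., Regev, O. & Saket, R. (2017) Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.*, **13**, article 15.

Brown, L. G. (1986) Lidskii's theorem in the type II case. *Geometric Methods in Operator Algebras (Kyoto, 1983)*. Harlow: Longman, pp. 1–35.

Feige, U. (1998) A threshold of ln n for approximating set cover. *J. ACM*, **45**, 634–652.

Giselsson, P. & Boyd, S. (2017) Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, **62**, 532–544.

Goemans, M. X. & Williamson, D. P. (1995) Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, **42**, 1115–1145.

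Golinskii, L. & Serra-Capizzano, S. (2007) The asymptotic properties of the spectrum of nonsymmetrically perturbed Jacobi matrix sequences. *J. Approx. Theory*, **144**, 84–102.

Harrow, A. W. (2008) Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.*, **8**, 715–721.

Kalton, N. J. (1998) Spectral characterization of sums of commutators I. *J. Reine Angew. Math.*, **504**, 115–125.

Liu, Z. (2026) Computational complexity of static output feedback stabilization. arXiv:2610.00390.

Löfberg, J. (2026) Static output-feedback stabilization is NP-hard. arXiv:2609.16886.

Qu, Z., Gao, W., Hinder, O., Ye, Y. & Zhou, Z. (2022) Optimal diagonal preconditioning. arXiv:2209.00809.

Renegar, J. (1992) On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.*, **13**, 255–352.

Stewart, G. W. (1973) Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Rev.*, **15**, 727–764.
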